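# Optimal knots for spline interpolation: Exponential locality, a near-optimal local rule and the divergence of knot averaging at high orders

Claude

*Autonomous unpublished manuscript*

## Summary

Kaishev et al. (2006) locate the knots of a spline of order $n$ by averaging $n-1$ consecutive sites. They interpret these averages as approximations to the optimal recovery knots of Micchelli, Rivlin and Winograd, which solve a nonlinear system involving all the sites. We ask whether a local rule can really replace this system, for exact data and functions with $|f^{(n)}|\le1$, $n\ge3$.

We prove that the optimal knots are exponentially local on a scale of $n$ sites, with no restriction on the spacing. Computing each knot from $O(n\log(n/\varepsilon))$ neighbouring sites gives an interpolant whose worst-case error, at every point, is within a factor $1+\varepsilon$ of that of the best possible method. The implied constant is absolute.

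Knot averaging does not have this property for any $n\ge3$, even with an arbitrarily large factor. For every sufficiently large $n$, we show that it diverges exponentially, along a subsequence, for some infinitely differentiable function and some sequence of meshes with bounded mesh ratio.

**Keywords:** spline interpolation, optimal recovery, knot averaging, perfect splines, total positivity

## 1. Introduction.

Suppose that a function $f$ is to be recovered from its exact values at sites $\xi_1<\dots<\xi_p$, and that it belongs to the class

$$W=\{f:\ f^{(n-1)}\text{ is locally absolutely continuous on }\mathbb R,\ \|f^{(n)}\|_\infty\le1\}.$$

Throughout, $n\ge3$ and $k=p-n\ge1$. Let $S(\boldsymbol t)$ be the space of splines of order $n$ (degree $n-1$) on $\mathbb R$ with simple knots $t_1<\dots<t_k$. Interpolation from $S(\boldsymbol t)$ at the sites is uniquely solvable exactly when

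$$\xi_i<t_i<\xi_{i+n},\qquad i=1,\dots,k. \tag{1}$$

We then call the configuration $(\boldsymbol\xi;\boldsymbol t)$ *admissible*. The interpolant is denoted by $I_{\boldsymbol t}f$, and its worst-case error at $x$ by

$$E_{\boldsymbol t}(x)=\sup_{f\in W}|f(x)-I_{\boldsymbol t}f(x)|.$$

The knot location problem is to make this function small.

There are two established approaches. Micchelli, Rivlin and Winograd (1976) and Gaffney and Powell (1976) found knots $\boldsymbol t^*$ whose error $E_*(x)$ is the smallest attainable by any method, simultaneously for all $x$. These knots solve $k$ coupled nonlinear equations. De Boor (1977, 2001) solves the equations by Newton's method, and proposes the averages

$$\bar t_i=(\xi_{i+1}+\dots+\xi_{i+n-1})/(n-1),\qquad i=1,\dots,k, \tag{2}$$

as a simple substitute. Rule (2) has become standard in curve design (Piegl and Tiller 1997). It is also the knot location rule of the geometrically designed regression splines of Kaishev et al. (2006), whose Remark 4 connects it with optimal recovery.

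Some mesh-independent results are available for local rules. For $n=3$, rule (2) gives midpoints, and Greene (2026) proves convergence of optimal order on arbitrary partitions. The theorem of Shadrin (2001) gives convergence for complete interpolation of odd degree with knots at the sites. These results bound the error through the largest gap, and do not compare it with $E_*(x)$. The transposed scheme, interpolation at averages of given knots, is bounded for cubics (De Boor 1975) and unbounded for $n\ge20$ (Jia 1988). Exponential decay has been studied for fixed linear schemes, notably by De Boor (1976) and Demko (1977). We know of no earlier locality theorem for the optimal knots themselves, or of a local rule shown to approach $E_*$ on all meshes.

Our aim is to supply both, and to show that (2) cannot play this role. Section 2 collects the classical facts we use, and Section 3 defines the local rule. Section 4 states its optimality properties, and Section 4.1 treats knot averaging. Section 5 discusses the scope of the results. All proofs are in the Appendix.

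## 2. Spline interpolation and its optimal knots.

We write $t_0=-\infty$, $t_{k+1}=\infty$ and

$$\Delta_l=\xi_{l+1}-\xi_l,\qquad s_i=\xi_{i+n}-\xi_i,\qquad \sigma_{\boldsymbol t}(y)=\operatorname{sign}\prod_{i=1}^k(y-t_i).$$

The function $\sigma_{\boldsymbol\xi}$ is defined in the same way from the sites. By $N_i$ we denote the normalized B-spline with knots $\xi_i,\dots,\xi_{i+n}$. Standard properties of B-splines are used as in De Boor (2001).

### 2.1. Collocation determinants.

Let $Z(\boldsymbol\xi;\boldsymbol t)$ be the collocation determinant of the basis

$$1,\ x,\ \dots,\ x^{n-1},\qquad (x-t_i)_+^{n-1}/(n-1)!,\quad i=1,\dots,k,$$

with sites and knots always arranged in increasing order. Then $Z\ge0$, and $Z>0$ exactly when (1) holds (Schoenberg and Whitney 1953). The criterion remains valid for a double site, represented by a value and a derivative (Karlin and Ziegler 1966). Reflection of the real line leaves $Z$ unchanged, so our statements have mirror images.

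In the following identities the points common to all the determinants are suppressed. If $a<b<c<d$ are four further sites, or four further knots, the Plücker relation reads

$$Z(a,c)Z(b,d)=Z(a,d)Z(b,c)+Z(a,b)Z(c,d). \tag{3}$$

For further sites $a<b$ and further knots $c<d$, Sylvester's identity reads

$$Z(a;c)Z(b;d)=Z(a;d)Z(b;c)+Z(a,b;c,d)Z(\emptyset). \tag{4}$$

See Karlin (1968) for these identities and for total positivity, which here always means nonnegativity of minors.

Fix an admissible configuration, with determinant $Z$. Let $\ell_j\in S(\boldsymbol t)$ satisfy $\ell_j(\xi_l)=\delta_{jl}$, and let $[s]_i$ be the jump of $s^{(n-1)}$ at $t_i$. With $e_y(x)=(x-y)_+^{n-1}/(n-1)!$, put

$$K(x,y)=e_y(x)-I_{\boldsymbol t}e_y(x),\qquad \lambda_i(y)=[I_{\boldsymbol t}e_y]_i .$$

Both have compact support in $y$, and Peano's theorem gives

$$f(x)-I_{\boldsymbol t}f(x)=\int K(x,y)f^{(n)}(y)\,dy,\qquad [I_{\boldsymbol t}f]_i=\int\lambda_i f^{(n)} . \tag{5}$$

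In particular, $E_{\boldsymbol t}(x)=\int|K(x,y)|\,dy$. By Cramer's rule,

$$\begin{aligned}
K(x,y)&=\sigma_{\boldsymbol\xi}(x)\sigma_{\boldsymbol t}(y)\,Z(\boldsymbol\xi\cup x;\boldsymbol t\cup y)/Z,\\
\lambda_i(y)&=(-1)^{k-i}\operatorname{sign}(y-t_i)\,\sigma_{\boldsymbol t}(y)\,Z(\boldsymbol\xi;(\boldsymbol t\setminus t_i)\cup y)/Z\qquad(y\ne t_i),\\
|\ell_j(x)|&=Z((\boldsymbol\xi\setminus\xi_j)\cup x;\boldsymbol t)/Z,\\
[\ell_j]_i&=(-1)^{n+i+j}Z(\boldsymbol\xi\setminus\xi_j;\boldsymbol t\setminus t_i)/Z .
\end{aligned} \tag{6}$$

### 2.2. The optimal recovery scheme.

We use the following theorem of Micchelli, Rivlin and Winograd (1976); see also De Boor (2001, Chapter XIII). There is a unique increasing sequence $\boldsymbol t^*$ of $k$ knots such that

$$\int\sigma_{\boldsymbol t^*}N_i=0,\qquad i=1,\dots,k, \tag{7}$$

and it is admissible. Equivalently, there is a perfect spline $P$, with $P^{(n)}=\sigma_{\boldsymbol t^*}$, which vanishes at every site.

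By (5) and (6), the error for these knots is $E_*(x)=|P(x)|$. Since $P$ and $-P$ belong to $W$ and have the same data, no method, linear or not, has a smaller worst-case error at any $x$.

## 3. The windowed knot location method.

**The windowed knot location method.** Fix an integer $R\ge0$. For each $i=1,\dots,k$, retain only the sites $\xi_j$ with

$$i-R\le j\le i+n+R .$$

Solve (7) for these sites, keeping the original numbering of the B-splines and knots. Let $t_i^R$ be the knot numbered $i$ in this solution.

Each knot is thus obtained from at most $2R+1$ equations, and moving one site affects at most $2R+n+1$ knots. For $R=0$, the knot is the median of $N_i$, viewed as a density.

Different knots come from different systems. It is therefore part of the problem to show that they form an increasing sequence, and that their small errors are not amplified by the global interpolation process.

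## 4. The optimality of the windowed knots.

**Theorem 1.** *Let $n\ge3$ and $p>n$. For arbitrary sites $\xi_1<\dots<\xi_p$ and every integer $R\ge0$,*

$$|t_i^R-t_i^*|\le 1.6\cdot10^7\,n^{20}\Big(1-\frac1n\Big)^{R}(\xi_{i+n}-\xi_i),\qquad i=1,\dots,k. \tag{8}$$

**Corollary 1.1.** *If two site sequences share the block $\xi_{i-R},\dots,\xi_{i+n+R}$, their optimal knots numbered $i$ differ by at most twice the right-hand side of (8).*

The unit of length in (8) is the local one, however large the gaps elsewhere may be. The next theorem shows that this is the accuracy needed for interpolation.

**Theorem 2.** *Under the assumptions of Theorem 1, let $0<\varepsilon\le1$ and suppose that*

$$|t_i-t_i^*|\le\frac{\varepsilon}{512\,n^5}(\xi_{i+n}-\xi_i),\qquad i=1,\dots,k.$$

*Then $\boldsymbol t$ is increasing and admissible, and $E_{\boldsymbol t}(x)\le(1+\varepsilon)E_*(x)$ for every real $x$.*

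Together the two theorems give our main conclusion.

**Corollary 2.1.** *Let $n\ge3$, $0<\varepsilon\le1$ and $R\ge n\log(10^{10}n^{25}/\varepsilon)$. For every set of more than $n$ distinct sites, the knots $\boldsymbol t^R$ are increasing and admissible, and*

$$E_*(x)\le E_{\boldsymbol t^R}(x)\le(1+\varepsilon)E_*(x),\qquad x\in\mathbb R .$$

**Remark 1.** The factor $1-1/n$ comes from Lemma 1 of the Appendix, which holds for all admissible sites and knots. After a suitable normalization, the Lagrange splines form a nonnegative kernel with nonnegative minors of order two, diagonal entries $1$ and row sums $n$. Such a kernel must decay exponentially. No condition number of the B-spline basis is used, which is why the other constants are polynomial in $n$.

### 4.1. The averaging knot location method.

**Theorem 3.** *Let $\bar{\boldsymbol t}$ be given by (2).*

*(a) For every $n\ge3$, the ratio $E_{\bar{\boldsymbol t}}(x)/E_*(x)$ is unbounded over sets of $n+1$ sites and points $x$ between the sites.*

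*(b) There is an $n_0$ such that, for every $n\ge n_0$, there are a periodic sequence of positive gaps, a function $f\in C^\infty[0,1]$ and a constant $\gamma>0$ with the following property. If the first $p$ sites generated by these gaps are rescaled so that $\xi_1=0$ and $\xi_p=1$, then*

$$\max_{0\le x\le1}|f(x)-I_{\bar{\boldsymbol t}}f(x)|\ge e^{\gamma p}$$

*for infinitely many $p$.*

**Remark 2.** In (b), the ratio of the largest gap to the smallest is bounded independently of $p$. Local polynomial interpolation shows that $E_*=O(p^{-n})$ on $[0,1]$. Hence the windowed knots of Corollary 2.1 give the error $O(p^{-n})$ for the same function and the same sites.

**Remark 3.** The optimal knots are themselves weighted averages of the sites, by (12) below. Their weights depend on the sites, whereas those in (2) do not.

## 5. Discussion and conclusions.

A local rule can replace the optimal recovery knots, with an arbitrarily small loss at every point and on every mesh. The required window is at most nearly linear in the order. Knot averaging offers no such guarantee, and at high orders it need not give a convergent interpolation process.

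The results concern exact data, and make no assertion about the least squares fits of Kaishev et al. (2006). The constants in Section 4 are crude, and we do not claim that the window is the shortest possible. The proof of Theorem 3(b) is asymptotic in $n$ and does not identify the least order at which divergence occurs.

## Appendix

We put $\vartheta=1-1/n$. Lemmas 1–3 concern general knots, and Lemmas 4–6 the optimal ones.

For an admissible configuration, let $P$ be a nonzero spline of order $n+1$, with knots $\boldsymbol t$, which vanishes at all the sites. Adding any site, or doubling one, gives a configuration admissible for order $n+1$. Hence $P$ is unique up to a factor, and its only zeros are simple zeros at the sites. We take $\operatorname{sign}P=\sigma_{\boldsymbol\xi}$. For $\boldsymbol t^*$, we take $P$ to be the perfect spline of Section 2.2. Define

$$g_j(x)=\frac{(x-\xi_j)P'(\xi_j)\ell_j(x)}{P(x)},$$

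extended to the sites by continuity. Then $g_j(\xi_j)=1$.

**Lemma 1.** *We have $g_j\ge0$, $\sum_jg_j=n$ and*

$$g_l(x)g_j(x')\le g_j(x)g_l(x'),\qquad x\le x',\ j\le l. \tag{9}$$

*For integers $d\ge0$,*

$$\sum_{j\ge m+d}g_j(x)\le n\vartheta^d\quad(x\le\xi_m),\qquad \sum_{j\le m-d}g_j(x)\le n\vartheta^d\quad(x\ge\xi_m). \tag{10}$$

**Proof.** The function $(x-\xi_j)\ell_j(x)$ vanishes at every site, and between knots its $n$-th derivative is $n\ell_j^{(n-1)}$. The jumps of its derivative of order $n-1$ can be removed by subtracting an element of $S(\boldsymbol t)$, which leaves the interpolation error unchanged. Thus (5) gives

$$(x-\xi_j)\ell_j(x)=n\int K(x,y)\ell_j^{(n-1)}(y)\,dy. \tag{11}$$

Since $P'\in S(\boldsymbol t)$, we have $\sum_jP'(\xi_j)\ell_j^{(n-1)}=P^{(n)}$. Multiplying (11) by $P'(\xi_j)$ and summing gives $\sum_jg_j=n$.

The B-spline collocation matrix $A$ of $S(\boldsymbol t)$ is totally positive, and so is $((-1)^{i+j}(A^{-1})_{ij})$. Differentiation replaces B-spline coefficients by positive multiples of their consecutive differences. When alternating signs are removed, this is multiplication by a nonnegative bidiagonal matrix. After $n-1$ differentiations, we find that

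$$(-1)^{p-j}\sigma_{\boldsymbol t}(y)\ell_j^{(n-1)}(y)$$

is totally positive in $(y,j)$. By (4) and (6), the minors of order two of $|K(x,y)|$ are nonnegative. Since $P'(\xi_j)$ has the sign $(-1)^{p-j}$, equation (11) becomes

$$g_j(x)=\frac{n|P'(\xi_j)|}{|P(x)|}\int|K(x,y)|\,|\ell_j^{(n-1)}(y)|\,dy .$$

This proves $g_j\ge0$, and (9) follows from the Cauchy–Binet formula.

For $x\le\xi_m$, put $G_m=\sum_{l\ge m}g_l(x)$. By (9), $g_l(x)\le g_m(x)g_l(\xi_m)$ for $l\ge m$. Summing gives $G_m\le n(G_m-G_{m+1})$, that is, $G_{m+1}\le\vartheta G_m$. Iteration and reflection give (10). □

The next lemma shows that $n+1$ sites screen the points on one side of them from those on the other.

Cut a configuration at any place, and let $r$ be $n$ plus the number of knots minus the number of sites to the left of the cut. Admissibility implies $0\le r\le n$. Given this, every inequality in (1) between points on opposite sides holds automatically. *Thus admissibility is a separate condition on each side, once $r$ is fixed.*

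**Lemma 2.** *Let $\zeta_0<\dots<\zeta_n$ be sites, let $L\ge1$, and put*

$$T=[\zeta_0,\ \zeta_0+L(\zeta_n-\zeta_0)],\qquad \delta=n/(n+2L).$$

*Keep the sites and knots in $T$ fixed, and call those on its two sides the left and right parts.*

*(i) Let one site of an otherwise fixed left part take positions $a<b$, giving determinants $Z_a$ and $Z_b$. Take two right parts, possibly of different sizes, for which all four configurations are admissible. The two values of $Z_b/Z_a$ differ by a factor of at most $(1-\delta)^{-n}$.*

*(ii) Let an admissible configuration have a knot $b$ to the left of $T$ and a knot $c$ to the right of $T$. For alternative knot positions $a<b$ and $d>c$,*

$$Z(a,b)Z(c,d)\le n^2\delta\,Z(a,c)Z(b,d).$$

**Proof.** *Step 1: two sites.* Let one site take positions $a<b$ to the left of $T$, and another take positions $c<d$ to the right, with all four configurations admissible. We claim that

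$$Z(a,b)Z(c,d)\le\delta\,Z(a,c)Z(b,d).$$

We may suppose that the left-hand side is positive. Work in the configuration containing $a$ and $d$, and index the functions $\ell$ and $g$ by their sites.

A site sequence lying coordinatewise between two admissible ones is admissible. Hence on $[b,c]$ both $\ell_a$ and $\ell_d$ have simple zeros at the sites and no other zeros. So $\rho=|\ell_d/\ell_a|$ is positive and continuous there. By (6), the claim is that $\rho(b)\le\delta\rho(c)$.

Up to a positive constant,

$$\rho(x)=\frac{g_d(x)}{g_a(x)}\,\frac{x-a}{d-x},$$

so $\rho$ increases by (9). For $j<l$, two further applications of (9) give

$$\frac{\rho(\zeta_0)}{\rho(\zeta_n)}\le\frac{\rho(\zeta_j)}{\rho(\zeta_l)}\le\frac{g_d(\zeta_j)}{g_d(\zeta_l)}\,\frac{g_a(\zeta_l)}{g_a(\zeta_j)}\le g_{\zeta_l}(\zeta_j)\,g_{\zeta_j}(\zeta_l).$$

Take square roots, bound the geometric mean by the arithmetic mean, and average over all pairs. Since $\sum_{l\ne j}g_{\zeta_l}(\zeta_j)\le n-1$, we obtain $(\rho(\zeta_0)/\rho(\zeta_n))^{1/2}\le(n-1)/n$. In particular,

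$$\rho(\zeta_n)\ge(1+2/n)\rho(\zeta_0).$$

Next, replace the site $a$ by a point $u\in(b,c)$ which is not a site. The new Lagrange splines of $u$ and $d$ are $\ell_a/\ell_a(u)$ and $\ell_d-\ell_d(u)\ell_a/\ell_a(u)$. By (9) for this configuration,

$$(d-x)\,\frac{\rho(x)-\rho(u)}{x-u}$$

is nondecreasing on $[b,c]\setminus\{u\}$. The difference quotient is nonnegative, so it is nondecreasing too. Thus $\rho$ is convex, and

$$\rho(c)\ge(1+2L/n)\rho(\zeta_0)\ge\rho(b)/\delta .$$

This proves the claim. By (3), moving one site of the right part changes $Z_b/Z_a$ by a factor of at most $(1-\delta)^{-1}$.

*Step 2: arbitrary right parts.* Let the moving point on the left be a site or a knot, and put $Q=Z_b/Z_a$. Suppose that, for every admissible right part, an admissible move of one of its sites changes $Q$ by a factor of at most $\kappa$. We show that any two admissible right parts give values of $Q$ within a factor $\kappa^n$.

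A right part has $r$ more sites than knots, where $0\le r\le n$ is fixed. Call its first $r$ sites *leading*. If they precede all its knots, the collocation matrix is block triangular. Then $Q$ equals its value for the right part consisting of the leading sites alone. Also, by (3) and (4), $Q$ does not decrease when a point of the right part is moved admissibly to the right.

The leading sites may be moved, starting with the first, to positions immediately to the right of $T$. Alternatively, all the other points of the right part may be translated far to the right, starting with the last. Both operations preserve (1), because (1) never requires a knot of the right part to precede a leading site.

It follows that both given values of $Q$ lie between the values for two right parts consisting of $r$ sites only, one close to $T$ and one far away. These are joined by $r\le n$ single moves, which proves the assertion.

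*Step 3.* Steps 1 and 2 prove (i). In (ii), we may assume by (3) that $Z(a,c)Z(b,d)>0$. Then all four configurations with one moving knot on each side are admissible.

By (i), moving one site in any admissible left part changes the ratio for the right knot, $Z_d/Z_c$, by a factor of at most $(1-\delta)^{-n}$. The mirror image of Step 2 bounds the effect of any admissible change of left part by $(1-\delta)^{-n^2}$. Therefore

$$Z(a,d)Z(b,c)\ge(1-n^2\delta)Z(a,c)Z(b,d),$$

and (3) gives (ii). □

For a single B-spline, the following concavity property goes back to Curry and Schoenberg (1966).

**Lemma 3.** *Let $z_1<\dots<z_{k+n+1}$ and $t_1<\dots<t_k$, where $k\ge0$, and suppose that $\varphi(y)=Z(\boldsymbol z;\boldsymbol t\cup y)$ is not identically zero. The components of $\{\varphi>0\}$ are intervals*

$$J_m=\big(\max(t_m,z_{m+1}),\ \min(t_{m+1},z_{m+n+1})\big),\qquad m_1\le m\le m_2 .$$

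*On each of them $\varphi^{1/(n-1)}$ is concave. Consequently, for measurable $D\subset J_m$,*

$$\int_D\varphi\le n\frac{|D|}{|J_m|}\int_{J_m}\varphi .$$

**Proof.** For $t_m<y<t_{m+1}$, admissibility means that $y\in J_m$, that $z_l<t_l<z_{l+n}$ for $l\le m$, and that $z_{l+1}<t_l<z_{l+n+1}$ for $l>m$. The last two conditions select consecutive values of $m$, for each of which $J_m$ is nonempty. Put $\nu=m_2-m_1+1$.

The function $\psi=\sigma_{\boldsymbol t}\varphi$ is a spline of order $n$ with knots $\boldsymbol z$, supported in $[z_{m_1+1},z_{m_2+n+1}]$. For any $u$, its polar derivative

$$V(y)=(y-u)\psi'(y)-(n-1)\psi(y)=(y-u)^n\Big(\frac{\psi(y)}{(y-u)^{n-1}}\Big)'$$

is a combination of $\nu+1$ B-splines of order $n-1$. It therefore has at most $\nu$ sign changes.

Suppose concavity fails on a component $J$. Then there are $y_1<y_2<y_3$ in $J$ and an affine function, positive on $[y_1,y_3]$, which lies strictly below $\varphi^{1/(n-1)}$ at $y_1,y_3$ and strictly above it at $y_2$. After a small perturbation, it has a zero $u$ which is not an endpoint of any component.

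For this $u$, the function $V$ changes sign on every component not containing $u$. On $J$ it changes sign at least three times if $u\notin J$, and at least twice if $u\in J$. In both cases there are at least $\nu+1$ sign changes, a contradiction.

Concavity implies $\int_J\varphi\ge|J|\max_J\varphi/n$, which gives the last assertion. □

In Lemmas 4–6 and the proof of Theorem 1, we write $\boldsymbol t=\boldsymbol t^*$ and $\sigma=\sigma_{\boldsymbol t^*}$.

Regard $P(\xi_j)=0$ as equations for the knots and the $n$ free polynomial coefficients of the perfect spline. Their Jacobian is the collocation matrix, up to nonzero column factors. So the solution is continuously differentiable in the sites, and $\partial P/\partial\xi_j=-P'(\xi_j)\ell_j$. Comparing jumps and using (6), we obtain

$$H_{ij}:=\frac{\partial t_i}{\partial\xi_j}=\tfrac12|P'(\xi_j)|\,|[\ell_j]_i|,\qquad \sum_jH_{ij}=1,\qquad\sum_jH_{ij}\xi_j=t_i . \tag{12}$$

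The two sums express equivariance under translations and dilations.

**Lemma 4.** *For $1\le m<k$ and $m\le l\le m+n$,*

$$t_{m+1}-t_m\ge\frac{\Delta_l}{8n^2},\qquad\text{and hence}\qquad t_{m+1}-t_m\ge\frac{\max(s_m,s_{m+1})}{8n^3}. \tag{13}$$

*For $1\le m\le k$,*

$$\min(t_m-\xi_m,\ \xi_{m+n}-t_m)\ge\frac{s_m}{16n^4}. \tag{14}$$

**Proof.** By (4) and (6), the minors of order two of $H$ are nonnegative. Its rows are probability vectors, so $\sum_{j>h}(H_{m+1,j}-H_{mj})\ge0$ for every $h$. Thus $t_{m+1}-t_m$ is nondecreasing in every gap $\Delta_h$.

Normalize $\xi_l=0$, $\xi_{l+1}=1$, and let all the other gaps decrease to zero. Along a subsequence, the knots converge to points $t_j^0\in[0,1]$. Let

$$G=\{j:\ 1\le j\le k,\ l-n<j\le l\}.$$

Knots with indices below $G$ tend to $0$, and those with indices above $G$ tend to $1$. For $j\in G$, the B-spline $N_j$ converges boundedly to a positive multiple of $y^{j+n-l-1}(1-y)^{l-j}$ on $(0,1)$, and to zero outside $[0,1]$. These limits span the functions $y^u(1-y)^vq(y)$ with $\deg q<|G|$, for certain integers $u,v\ge0$.

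At least one of $m,m+1$ belongs to $G$. Hence the limit of (7) applies to the polynomial

$$\psi(y)=y^u(1-y)^v\prod_{j\in G\setminus\{m,m+1\}}(y-t_j^0),$$

whose degree is less than $n$. It says that exactly half of $\int_0^1|\psi|$ comes from $[t_m^0,t_{m+1}^0]$. Markov's inequality $\|\psi'\|\le2n^2\|\psi\|$, in the uniform norm on $[0,1]$, gives $\int_0^1|\psi|\ge\|\psi\|/(4n^2)$. So $t^0_{m+1}-t^0_m\ge1/(8n^2)$, which proves (13).

For (14), apply Lemma 3 to the sites $\xi_m,\dots,\xi_p$ and the knots $t_{m+1},\dots,t_k$. The first component is

$$J=(\xi_m,\min(t_{m+1},\xi_{m+n})),$$

and $|J|\ge s_m/(8n^3)$ by (13). The signed version of $\varphi$ is a combination of $N_m,\dots,N_k$, and its product with $\sigma$ equals $\varphi$ for $y>t_m$. Hence (7) gives $\int_{t_m}^\infty\varphi\le\int_{\xi_m}^{t_m}\varphi$.

At least half of $\int_J\varphi$ therefore comes from $(\xi_m,t_m)$, and Lemma 3 yields $t_m-\xi_m\ge|J|/(2n)$. The other inequality follows by reflection. □

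**Lemma 5.** *We have $|\lambda_i|\le2$. If $t_{i'}$ lies between $t_i$ and $y$, then $|\lambda_i(y)|\le|\lambda_{i'}(y)|$. Moreover,*

$$B_i:=\int_{-\infty}^{t_i}|\lambda_i|=\int_{t_i}^\infty|\lambda_i| .$$

**Proof.** The last assertion follows from $\int\lambda_i\sigma=[I_{\boldsymbol t}P]_i=0$ and the signs in (6).

Fix $y$ which is not a knot, and put $F=K(\cdot,y)$. The step function $w(x)=\sigma(y)\sigma(x)F^{(n-1)}(x)$ satisfies $w(y+)-w(y-)=1$.

Let $\kappa\ne0$ differ from all values of $w$. The function $F-\kappa\sigma(y)P'$ alternates strictly at the $p$ sites. By Rolle's theorem, $\sigma(w-\kappa)$ has at least $k$ sign changes.

It changes sign at a knot exactly when $w$ does not cross the level $\kappa$ there. It changes sign at $y$ exactly when $w(y-)<\kappa<w(y+)$. Therefore, at the knots, $w$ crosses each such level in $(w(y-),w(y+))$ at most once, and crosses no other such level. It follows that $w$ is nonincreasing on each side of $y$.

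By (6), $\sigma(y)F(x)\ge0$ for large $x$, so the last value of $w$ is nonnegative. Hence $w(y+)\ge0$ and $w(y-)\ge-1$. For $t_i<y$, the relation $[F]_i=-\lambda_i(y)$ and (6) give

$$|\lambda_i(y)|=-w(t_i-)-w(t_i+).$$

This is nondecreasing in $i$ and at most $2$. Reflection and continuity complete the proof. □

**Lemma 6.** *For every $i$, $B_i\le204\,n^6s_i$.*

**Proof.** Use Lemma 2 with the sites $\xi_i,\dots,\xi_{i+n}$ and $L=2n^3$. Then $t_i\in T$, $|T|=2n^3s_i$ and $n^2\delta\le1/4$.

Let $t_m$ be the last knot in $T$. We have $s_m\le8n^3|T|$, trivially if $m=i$ and by (13) otherwise. If $t_{m+1}\ge\xi_{m+n}$, then (1) and (6) show that $\lambda_i(y)=0$ for $y\ge\xi_{m+n}$. In that case Lemma 5 gives $B_i\le18n^3|T|$, which suffices.

We may therefore suppose that $t_{m+1}<\xi_{m+n}<t_m+8n^3|T|$, and likewise on the left. So there are knots $t_u$ to the left of $T$ and $t_v$ to the right of $T$ with

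$$D=t_v-t_u\le17n^3|T| .$$

For $y<t_u$ and $y'>t_v$, Lemma 2(ii) and (6) give

$$|\lambda_v(y)|\,|\lambda_u(y')|\le\tfrac14|\lambda_u(y)|\,|\lambda_v(y')| .$$

Integration yields

$$\Big(\int_{-\infty}^{t_u}|\lambda_v|\Big)\Big(\int_{t_v}^\infty|\lambda_u|\Big)\le\tfrac14B_uB_v .$$

By Lemma 5, the two factors on the left are at least $B_v-2D$ and $B_u-2D$. Hence $\min(B_u,B_v)\le4D$. The same lemma gives $B_i\le2D+B_u$ and $B_i\le2D+B_v$. Thus $B_i\le6D\le204n^6s_i$. □

**Proof of Theorem 1.** We first bound the change in $t_i$ caused by deleting the sites after $\xi_l$, where $l=i+n+R<p$.

If $x$ is not a site, $\mu_x(dy)=|K(x,y)|\,dy/|P(x)|$ is a probability measure. For $x<\xi_j$ and $t_i<y$, apply (4) to the sites $x,\xi_j$ and the knots $t_i,y$. By (6), it gives

$$|[\ell_j]_i|\,|K(x,y)|\le|\ell_j(x)|\,|\lambda_i(y)| .$$

Multiply by $|P'(\xi_j)/P(x)|$ and integrate. Together with the mirror image, this gives

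$$2H_{ij}\,\mu_x(t_i,\infty)\le\frac{B_i\,g_j(x)}{\xi_j-x}\qquad(\xi_j>x), \tag{15}$$

$$2H_{ij}\,\mu_x(-\infty,t_i)\le\frac{B_i\,g_j(x)}{x-\xi_j}\qquad(\xi_j<x). \tag{16}$$

Let $d$ be the least integer with $1632n^{11}\vartheta^d\le1/2$. Then $\vartheta^{-d}\le4896n^{11}$. We show that the deletion changes $t_i$ by at most

$$1632\,n^9\vartheta^{R-d}s_i\le8\cdot10^6n^{20}\vartheta^Rs_i . \tag{17}$$

For $R\le d+n$ this is immediate, since the old and new knots both lie in $(\xi_i,\xi_{i+n})$. Suppose that $R>d+n$, and fix $x\in(\xi_{i+n+d},\xi_{i+n+d+1})$. Note that $x<\xi_{l-n}$.

By (12) and (14),

$$\sum_{j\le i+n}H_{ij}(x-\xi_j)\ge\sum_jH_{ij}(\xi_{i+n}-\xi_j)=\xi_{i+n}-t_i\ge\frac{s_i}{16n^4}.$$

Combining this with (16), (10) and Lemma 6, we obtain

$$\mu_x(-\infty,t_i)\le1632n^{11}\vartheta^d\le\tfrac12 .$$

Now increase $\Delta_l$ by translating all the sites after $\xi_l$. The preceding estimate holds throughout. So (15), (10) and Lemma 6 give

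$$0\le\frac{\partial t_i}{\partial\Delta_l}=\sum_{j>l}H_{ij}\le\frac{B_i}{s_{l-n}}\sum_{j>l}g_j(x)\le\frac{204\,n^7\vartheta^{R-d}s_i}{s_{l-n}} . \tag{18}$$

As soon as $\Delta_l\ge8n^2s_{l-n}$, inequality (13) gives $t_{l-n+1}\ge t_{l-n}+s_{l-n}>\xi_l$. The first $l-n$ equations in (7) then involve only $t_1,\dots,t_{l-n}$. By uniqueness, these are exactly the optimal knots for $\xi_1,\dots,\xi_l$. Integrating (18) over a range of length at most $8n^2s_{l-n}$ proves (17).

Applying the mirror image of this argument to the remaining sites deletes those before $\xi_{i-R}$. The two bounds add up to (8). □

**Proof of Corollary 1.1.** The two sequences have the same $t_i^R$. □

**Proof of Theorem 2.** Put $\eta=\varepsilon/(512n^5)$ and $\kappa=1/(16n^4)$, so that $\eta\le\kappa/4$. By Lemma 4, $\boldsymbol t$ is increasing and admissible, and each $t_m$ is at distance at least $\kappa s_m/2$ from $t_{m-1}$, $t_{m+1}$, $\xi_m$ and $\xi_{m+n}$.

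Let $D_m$ be the interval between $t_m$ and $t_m^*$. The functions $\sigma_{\boldsymbol t}$ and $\sigma_{\boldsymbol t^*}$ agree outside $D=\bigcup_mD_m$. Let $x$ be a point other than a site, and let $K$ be the kernel for $\boldsymbol t$. Applying (5) to the perfect spline, we find

$$E_*(x)=\Big|\int K(x,y)\sigma_{\boldsymbol t^*}(y)\,dy\Big|\ge E_{\boldsymbol t}(x)-2\int_D|K(x,y)|\,dy . \tag{19}$$

Use Lemma 3 with $\boldsymbol z=\boldsymbol\xi\cup x$. A component $J_m$ can meet only $D_m$ and $D_{m+1}$. Its right endpoint is at least $\min(t_{m+1},\xi_{m+n})$ when $m\ge1$. So, if it meets $D_m$, then

$$|J_m|\ge\kappa s_m/2-\eta s_m\ge\kappa s_m/4,$$

and $|D_m|/|J_m|\le4\eta/\kappa$. The same bound holds for $D_{m+1}$ by reflection.

Summing over the components, Lemma 3 bounds the last integral in (19) by $(8n\eta/\kappa)E_{\boldsymbol t}(x)=\varepsilon E_{\boldsymbol t}(x)/4$. Thus $E_*(x)\ge(1-\varepsilon/2)E_{\boldsymbol t}(x)$, which implies the assertion. □

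**Proof of Corollary 2.1.** Since $\vartheta^R\le e^{-R/n}$, Theorem 1 supplies the hypothesis of Theorem 2. □

**Proof of Theorem 3(a).** Take the sites $1,2,\dots,n,T$, with $T>n$, and let $x=3/2$. The knot $\bar t_1=(n+2)/2$ does not depend on $T$. Let $U$ be a nonzero spline with this knot which vanishes at $1,\dots,n$. Since $1<\bar t_1<n$, criterion (1) gives $U(x)\ne0$.

The function $f(y)=\prod_{j=1}^n(y-j)/n!$ belongs to $W$, and

$$I_{\bar{\boldsymbol t}}f(x)=f(T)U(x)/U(T).$$

This is unbounded as $T\to\infty$, because $U(T)=O(T^{n-1})$. Polynomial interpolation at $1,\dots,n$ shows that $E_*(x)\le|f(x)|$ for every $T$. □

**Proof of Theorem 3(b).** In each period the gaps will grow quickly and then shrink slowly. We show that $\ell_1$ gains more in the first part than it loses in the second. The analysis of geometric meshes through an Euler–Frobenius polynomial is classical (Micchelli 1976).

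*Step 1: a geometric mesh.* For $\xi_j=q^j$ with $q>1$, we have $\bar t_j=q^{j+v}$, where

$$q^v=(q+\dots+q^{n-1})/(n-1),\qquad 1<v<n-1 .$$

Let $\tilde N_l$ be the B-spline with knots $\bar t_{l-n},\dots,\bar t_l$, and put $\beta_j=\tilde N_n(q^j)$. Then $\tilde N_l(\xi_j)=\beta_{n+j-l}$, and $\beta_{n-1},\beta_n,\beta_{n+1}$ are positive.

This Toeplitz matrix is totally positive. By the theorem of Aissen, Schoenberg and Whitney (1952) on finite totally positive sequences,

$$\beta(z):=\sum_j\beta_jz^j=\beta_N\prod_{h=1}^N(z+z_h),\qquad 0\le z_1\le\dots\le z_N .$$

Here $n+1\le N<2n$ and $z_n>0$.

For $\nu=n-1,n,n+1$, put $D_M^{(\nu)}=\det(\beta_{\nu+j-l})_{j,l=1}^M$. By the dual Jacobi–Trudi formula (Macdonald 1995, Chapter I), this is $\beta_N^M$ times the Schur polynomial in $z_1,\dots,z_N$ of the partition with $N-\nu$ parts equal to $M$. That polynomial has nonnegative integer coefficients whose sum is polynomial in $M$, and its largest monomial is $(z_{\nu+1}\cdots z_N)^M$. Therefore, as $M\to\infty$,

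$$D_M^{(n+1)}/D_M^{(n)}=z_{n+1}^{-M}e^{o(M)},\qquad D_M^{(n-1)}/D_M^{(n)}=z_n^{M}e^{o(M)} . \tag{20}$$

*Step 2: the two roots for large $n$.* Take $q=e^{c/n}$, with $c>0$ fixed. Then

$$v/n\to V(c):=c^{-1}\log\big((e^c-1)/c\big)\in(1/2,1).$$

We claim that $z_n$ and $z_{n+1}$ tend to $e^{-c\alpha(c)}$, where $\alpha(c)$ is the unique solution of

$$\frac1\pi\int_0^1\arctan\frac{c(\alpha-s)}\pi\,ds=V(c)-\frac12 . \tag{21}$$

The divided difference formula for B-splines shows that $\int\tilde N_n(x)x^{z-1}dx$ is a positive constant times $q^{vz}\prod_{j=0}^{n-1}(q^{z+j}-1)/(z+j)$. Poisson summation then gives, with $C>0$ independent of $w$,

$$\beta(e^w)=Ce^{vw}\prod_{j=0}^{n-1}(e^{w+cj/n}-1)\sum_{m\in\mathbb Z}\frac{e^{2\pi \mathrm imv}}{\prod_{j=0}^{n-1}(w+cj/n+2\pi \mathrm im)} .$$

Let $w=u+\mathrm i\theta$, with $u$ fixed and $0\le\theta\le\theta_0<\pi$. The ratio of the $m$-th term to the term $m=0$ has modulus at most $a_m^n$, where $\sup_{m\ne0}a_m<1$ and $a_m=O(1/|m|)$. Thus, uniformly in $\theta$,

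$$\beta(e^w)=(1+o(1))\,Ce^{vw}\prod_{j=0}^{n-1}\frac{e^{w+cj/n}-1}{w+cj/n}.$$

Following the argument continuously from $\theta=0$, we obtain for $0<\theta<\pi$

$$\frac1n\sum_h\arg(e^w+z_h)\to V(c)\theta+\int_0^1\big[\arg(e^{w+cs}-1)-\arg(w+cs)\big]ds,$$

with all arguments in $(0,\pi)$. As $\theta\uparrow\pi$, the right-hand side tends to $\pi F(u)$, where

$$F(u)=V(c)+\frac12+\frac1\pi\int_0^1\arctan\frac{u+cs}\pi\,ds .$$

For any $\delta>0$, in the same limit, $\arg(e^w+z)$ tends uniformly to $\pi$ for $0\le z\le e^{u-\delta}$, and uniformly to $0$ for $z\ge e^{u+\delta}$. Hence

$$\limsup_n\frac{\#\{h:z_h\le e^{u-\delta}\}}n\le F(u)\le\liminf_n\frac{\#\{h:z_h<e^{u+\delta}\}}n .$$

Since $F$ is strictly increasing and $F(-c\alpha(c))=1$, the claim follows.

As $c\to0$, we have $V(c)=1/2+c/24+O(c^3)$, so (21) gives $\alpha(c)\to1/2+\pi^2/24<1$. As $c\to\infty$, the right-hand side of (21) tends to $1/2$, while for fixed $\alpha\in(0,1)$ the left-hand side tends to $\alpha-1/2$. So $\liminf_{c\to\infty}\alpha(c)\ge1$.

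We may therefore fix $c_2>0$ and an integer $\omega\ge2$ such that $c_1=\omega c_2$ satisfies $\alpha(c_1)>\alpha(c_2)$. For all sufficiently large $n$,

$$\Lambda:=-\log z_{n+1}(c_1)+\omega\log z_n(c_2)>0, \tag{22}$$

because $\Lambda\to c_1(\alpha(c_1)-\alpha(c_2))$. Fix such an $n$.

*Step 3: the periodic mesh.* In each period, multiply the gap $M$ times by $e^{c_1/n}$, and then $\omega M$ times by $e^{-c_2/n}$. Let $x_j$ be the midpoint of $(\xi_j,\xi_{j+1})$, and put

$$U(x)=Z((\boldsymbol\xi\setminus\xi_1)\cup x;\bar{\boldsymbol t}).$$

This is a positive multiple of $|\ell_1(x)|$. Since $\xi_{i+1}<\bar t_i<\xi_{i+n-1}$, we have $U(x_j)>0$ for every $j$.

Apply Lemma 2(i) with $L=1$, and its mirror image. They show that a ratio $U(x_{j'})/U(x_j)$ changes by a factor bounded in terms of $n$ alone, if the configuration is admissibly replaced beyond the next $n+1$ sites on each side. Below, "bounded" means bounded above and below by positive constants independent of $M$ and $p$.

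Consider an increasing stretch. After an affine change of variable and renumbering, it has the sites $q^j$, $1\le j\le M$. Compare it with the configuration consisting of

- the knots $q^{j+v}$, for $1-n\le j\le M$;
- the sites $q^2,\dots,q^M$ and the moving site $x$;
- $n$ auxiliary sites on each side of all these points.

The two configurations agree in the middle of the stretch, and have the same values of $r$ there. The new determinant is proportional to the absolute value of the collocation determinant of $\tilde N_1,\dots,\tilde N_M$ at $x,q^2,\dots,q^M$.

On the first knot interval, the latter equals $\tilde N_1(x)D_{M-1}^{(n)}$. On the last, it equals $\tilde N_M(x)D_{M-1}^{(n+1)}$. By Lemma 2(i) and scale invariance, passing from the midpoints of these two intervals to $x_{4n}$ and $x_{M-4n}$, respectively, costs bounded factors. So (20) gives

$$U(x_{M-4n})/U(x_{4n})=z_{n+1}(c_1)^{-M}e^{o(M)} .$$

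For a decreasing stretch, reflect the line and put $M'=\omega M$. The omitted site is now the last one, so the fixed geometric sites in the comparison are $q,\dots,q^{M'-1}$. The determinant at the coarse end is then $D_{M'-1}^{(n)}$, and that at the fine end is $D_{M'-1}^{(n-1)}$. By (20), crossing the stretch multiplies $U$ by $z_n(c_2)^{\omega M}e^{o(M)}$.

The mesh around each junction has a fixed shape, up to an affine map. By Lemma 2(i), crossing a junction costs a bounded factor. Thus each period away from the ends multiplies $U$ by $e^{\Lambda M+o(M)}$, uniformly in $p$ and in the position of the period. By (22), we can fix $M$ so that this factor is at least $2$.

For fixed $j$, Lemma 2(i) also bounds $U(x_j)/U(\xi_1)$ from below, independently of $p$. Consequently there is $\gamma>0$ such that, for all large $p$,

$$\max_{0\le x\le1}|\ell_1(x)|\ge e^{2\gamma p}.$$

*Step 4: a single function.* The first gap is of order $1/p$. So $\ell_1$ is the interpolant of a smooth function whose $C^r$ norm is $O(p^r)$ for each $r$.

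Suppose that $e^{-\gamma p}I_{\bar{\boldsymbol t}}f$ were bounded in $C[0,1]$ for every $f\in C^\infty[0,1]$. The Banach–Steinhaus theorem for Fréchet spaces would give $C$ and $r$ with

$$\|I_{\bar{\boldsymbol t}}f\|_{C[0,1]}\le Ce^{\gamma p}\|f\|_{C^r}\qquad\text{for all }p\text{ and }f .$$

This contradicts the lower bound for $\ell_1$. The sequence is therefore unbounded for some $f$, which completes the proof. □
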